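\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\zo}{\{0,1\}}
\newcommand{\an}{A^{=n}}
\newcommand{\cd}{\mathrm{CD}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ecc}{\mathrm{ECC}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\enc}{\mathit{Enc}}
\newcommand{\dec}{\mathit{Dec}}
\newcommand{\lgn}{\lceil\log n\rceil}

\begin{document}
\title{On optimal compression with deterministic decompression, without hardness assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show unconditionally that if $A\subseteq\zo^n$ has at most $2^k$ elements, then every $x\in A$ has a description of length $k+O(\log n)$ from which a deterministic algorithm with oracle $A$ prints $x$ in time $2^{d+d^{2/3}}\poly(n)$, where $d=n-k$. A zero-error probabilistic algorithm finds the description in the same expected time. For $d=O(\log n)$, the range studied by Goldberg and Sipser, both bounds are polynomial. Vinodchandran and Zimand obtained this length for sets in P, with a deterministic compressor, but under a circuit lower bound assumption. We also observe that in the oracle model decompression needs $2^d/\poly(n)$ queries, and a polynomial-time compressor cannot be deterministic.
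\end{abstract}

\section{Introduction}

A string that belongs to a set $A$ of size $2^k$ carries at most $k$ bits of information, since it can be named by its rank in $A$. Recovering the string from its rank, however, may take a search through all of $\zo^n$. The language compression problem asks for descriptions of length close to $k$ that can be used efficiently by an algorithm that can test membership in $A$.

One line of work, started by Sipser~\cite{Sip83}, only requires the description to \emph{distinguish} the string from all others. In polynomial time, $2k+O(\log n)$ bits suffice~\cite{BFL01}, and for some sets the factor $2$ is needed~\cite{BLM00}. Vinodchandran and Zimand~\cite{VZ13} reached the length $k+O(\log n)$ for sets in PSPACE/poly, assuming that some function in E requires exponential-size circuits with PSPACE gates.

A second line of work requires the description to \emph{produce} the string. With only a membership test, finding even one element of $A$ can take $2^{n-k}$ steps, so the range in which polynomial time is possible for all sets is $k=n-O(\log n)$. Goldberg and Sipser~\cite{GS91} compressed every set in P of density $n^{-b}$ to length $n-(b-3)\log n$. Their method is probabilistic and can err. Trevisan, Vadhan, and Zuckerman~\cite{TVZ05} gave deterministic algorithms, which guarantee a short description for most strings of the set but not for all. Vinodchandran and Zimand~\cite[Section~5]{VZ13} handled all strings deterministically, with length $k+O(\log n)$ and time $2^{n-k}\poly(n)$, assuming that E requires exponential-size circuits with NP gates. Buhrman, Lee, and van Melkebeek~\cite{BLvM05} handled all strings with no assumption, using nondeterministic decompression. Their excess length is $O((\sqrt k+\log n)\log n)$, which in the Goldberg--Sipser range is far more than can be saved.

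These results leave a basic question unanswered. Suppose that $x$ belongs to a set in P of density $n^{-b}$, for a large constant $b$. Must there be a program shorter than $x$ that prints $x$ in deterministic polynomial time?

\subsubsection*{Our Contribution}

We prove that the answer is yes. No hardness assumption is needed, and the set may be an arbitrary oracle.

\medskip
\noindent\emph{Main Result.} {\em Let $A\subseteq\zo^n$ and $|A|\le 2^k$, where $k=n-O(\log n)$. With oracle access to $A$, every $x\in A$ can be compressed to $k+O(\log n)$ bits in zero-error expected polynomial time, and decompressed in deterministic polynomial time. The constant in the excess length is absolute.}
\medskip

Theorem~\ref{t:main} gives the statement for all $k$, with running time $(2^{n-k})^{1+o(1)}\poly(n)$. In Section~\ref{s:lower} we observe that this time is close to optimal for oracle algorithms, and that the coin tosses of the compressor cannot be avoided. Section~\ref{s:eff} contains the consequences for time-bounded Kolmogorov complexity. Among them is the distinguishing bound of~\cite{VZ13} for all sets of inverse-polynomial density, without the hardness assumption and without the restriction to PSPACE/poly.

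The proof starts from the reconstruction procedure of the Nisan--Wigderson generator~\cite{NW94}, used as in~\cite{Tre01,BLvM05}. That procedure wastes about $\sqrt n$ bits in two places: a seed, and a table of auxiliary values. On the other hand, parts of the description are random strings, for which almost any value will do. We choose those values so that they carry data, and thereby recover the waste. Making this choice is again a compression problem, on strings of length $n^{1-\Omega(1)}$. Since the length falls polynomially, the logarithmic losses of the recursion add up to $O(\log n)$.

The difficulty is that the decompressor needs many correct estimates of averages, and it has no random bits. We therefore prove a stronger statement by induction: from the description one recovers both the string and \emph{the coin tosses used to compress it}. The compressor runs all the estimation procedures on the same coins and records only the run that used the most coins. Reversing that run gives the decompressor enough coins to repeat all the others.

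Storing data in a random choice is the idea of bits-back coding~\cite{HvC93}. Escaping from a sparse set by repeated compression appears in constrained coding~\cite{BKLY23}, and our termination argument is of the kind introduced by Moser~\cite{Mos09}.

\section{Preliminaries}

Logarithms are in base $2$, the sum of two binary strings is their bitwise XOR, and $\an$ is the set of strings of length $n$ in $A$. We put $\sgn(z)=1$ for $z\ge0$ and $\sgn(z)=-1$ otherwise. Running times refer to random-access machines. $C^{p,A}(x)$ is the length of a shortest program that prints $x$ in $p(|x|)$ steps with oracle $A$. $\cd^{p,A}(x)$ is defined in the same way for programs that accept $x$ and reject all other strings.

We often use the following averaging bound: if $Z\le1$ and $\ex Z\ge\alpha>0$, then $\prob[Z\ge\alpha/2]\ge\alpha/2$.

\subsubsection*{Small-bias sets, codes, and extractors}

For all $N$ and $0<\lambda<1$, Alon, Goldreich, H{\aa}stad, and Peralta~\cite{AGHP92} construct in time $\poly(N/\lambda)$ a list $\Sigma$ of $N$-bit strings with \emph{bias} $\lambda$. This means that every nontrivial character has average at most $\lambda$ in absolute value on $\Sigma$. The size of $\Sigma$ is a power of two between $(N/\lambda)^2$ and $4(N/\lambda)^2$. For $f:\zo^N\to[-1,1]$, let $\tilde f(\rho)=\ex_{\zeta\in\Sigma}f(\rho+\zeta)$. Parseval's identity and Chebyshev's inequality give
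\begin{equation}\label{e:sample}
\prob_\rho\big[\,|\tilde f(\rho)-\ex f|\ge\gamma\,\big]\le\lambda^2\,\ex[f^2]/\gamma^2 .
\end{equation}
In particular, if $f$ is the indicator of a set of density $\mu$, then
\begin{equation}\label{e:hit}
\prob_\rho[\tilde f(\rho)\le\mu/2]\le4\lambda^2/\mu .
\end{equation}

\begin{lemma}\label{l:ecc}
There is a polynomial-time computable code $\ecc:\zo^n\to\zo^t$, with $t=2^a=\poly(n)$ and positions indexed by $\sigma\in\zo^a$, with the following property. Given a rational table $F:\zo^a\to[-1,1]$, one can list in deterministic polynomial time all $M$ such that
\[
\big|\,\ex_\sigma\big[(-1)^{\ecc(M)[\sigma]}F(\sigma)\big]\big|\ge 1/(4n).
\]
\end{lemma}

\begin{proof}
A Reed--Solomon code over a field of polynomial size, concatenated with the Hadamard code, can be list-decoded in polynomial time from agreement $1/2+1/(8n)$; see~\cite{STV01}. The table $F$ is the average of the tables $\sgn(F-\theta)$ over $\theta\in[-1,1]$, and at most $t+1$ of these are distinct. Decode each of them and its negation.
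\end{proof}

A family of GF$[2]$-linear maps $L_\tau:\zo^i\to\zo^\nu$ is a \emph{linear extractor} with loss $\eta$ and error $\epsilon$ if $(\tau,L_\tau(X))$ is $\epsilon$-close to uniform whenever $X$ has min-entropy at least $\nu+\eta$ and the seed $\tau$ is uniform and independent of $X$. For every constant $\epsilon>0$, the following are computable in polynomial time.
\begin{itemize}
\item[(E1)] Linear extractors with seed length and loss $O(\log^3 i)$ (Raz, Reingold, and Vadhan~\cite{RRV02}; see~\cite{Che10} for this formulation).
\item[(E2)] Linear maps with seed length $O(\log i)$ and output length $O(\kappa+\log i)$ whose output, on a source of min-entropy $\kappa$ and on average over the seed, is $\epsilon$-close to having min-entropy $\kappa$ (Guruswami, Umans, and Vadhan~\cite{GUV09}, in the linear version of Cheraghchi~\cite{Che10}).
\end{itemize}

\begin{lemma}\label{l:ext}
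There is an integer constant $c_2$ such that, for large $n$ and $\nu+c_2\log n\le i\le n$, there is a polynomial-time linear extractor from $i$ bits to $\nu$ bits with loss $c_2\log n$ and error $1/16$, all of whose maps are onto. Its seed length is $O(\log^3n)$, and it is $O(\log n)$ if $\nu\le\log^4n$.
\end{lemma}

\begin{proof}
Take all errors below to be sufficiently small constants. If $\nu\le\log^4n$, apply (E2) and then (E1). The input of (E1) then has length $O(\log^4n)$, so the total seed length and the loss are $O(\log n)$.

For larger $\nu$ we extract twice, as in~\cite{RRV02}. Let $\nu'=\lfloor\log^4n\rfloor$, and extract $\nu-\nu'$ bits by (E1). Except with small constant probability, the source conditioned on the seed and on these bits has min-entropy at least $\nu'+c_2\log n-O(1)$. The first construction, with a new seed, extracts $\nu'$ more bits.

A map that is not onto has output at distance at least $1/2$ from uniform. Replacing every such map by a projection therefore at most doubles the error.
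\end{proof}

We need dispersers whose preimages can be listed quickly. They come from the usual block-source method~\cite{NZ96,TS02}.

\begin{lemma}\label{l:disp}
There is an integer constant $c_1$ such that, for large $n$ and $\sqrt n\le\nu\le s\le n$, there is a family of maps $\varphi:\zo^s\to\zo^\nu$, each having a name of $O(\log n)$ bits, such that
\begin{itemize}
\item[(1)] given the name of $\varphi$, the preimage of any point can be listed in time $2^{s-\nu}\poly(n)$;
\item[(2)] if $B\subseteq\zo^s$ and $|B|\ge2^{\nu+c_1\lgn}$, then $|\varphi(B)|\ge\frac78 2^\nu$ for some $\varphi$ in the family.
\end{itemize}
\end{lemma}

\begin{proof}
Let $b=O(\log^3n)$ bound the seed length in Lemma~\ref{l:ext}. A name consists of a position $i$ and a seed $\tau_0$ of length $O(\log n)$. For $w=w'w''$ with $|w'|=i$, put
\[
\varphi(w)=(\tau,L_\tau(w')),\qquad\text{where }\tau=L'_{\tau_0}(w'').
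\]
Here $L'$ and $L$ are the extractors of Lemma~\ref{l:ext} with output lengths $b$ and $\nu-b$, and we use only those $i$ for which both exist. Each preimage is a product of two affine spaces of total dimension $s-\nu$. This proves (1).

For (2), let $K=2^bn^{c_2}$ and $c_1=2c_2+2$. Assign each $w\in B$ to its longest prefix that has at least $K$ extensions in $B$. A prefix receives fewer than $K$ strings through each of its two children. Hence for some $i$ there are at least $|B|/(2Kn)\ge2^{\nu-b}n^{c_2}$ prefixes of length $i$ with at least $K$ extensions each. Choose $w'$ uniformly among them, and choose $w''$ uniformly subject to $w'w''\in B$. Then $(\tau_0,w',\tau)$ is $1/16$-close to a triple in which $\tau$ is uniform and independent of the rest. It follows that $(\tau_0,\varphi(w))$ is $1/8$-close to uniform, and some value of $\tau_0$ satisfies (2).
\end{proof}

\section{Main result}

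\begin{theorem}\label{t:main}
There are a constant $c$, a probabilistic oracle algorithm $\enc$, and a deterministic oracle algorithm $\dec$ with the following properties. Both algorithms are given integers $n\ge2$ and $0\le k\le n$; let $d=n-k$. For every $A\subseteq\zo^n$ with $|A|\le2^k$ and every $x\in A$,
\begin{itemize}
\item[(1)] every output $p$ of $\enc^A(x)$ has length $k+c\lgn$ and satisfies $\dec^A(p)=x$;
\item[(2)] the running time of $\dec$ and the expected running time of $\enc$ are at most $2^{d+d^{2/3}}\poly(n)$.
\end{itemize}
\end{theorem}

For $d\le(\log n)^{3/2}$ the time bound is $2^{n-k}\poly(n)$, the same as in~\cite{VZ13}. We derive the theorem from a stronger statement, in which the coin tosses are also recovered.

\begin{definition}
A \emph{reversible $(n,k)$-code} of length $R$ and failure probability $\delta$ is a pair $(E,D)$ of deterministic oracle algorithms. On input $x\in\zo^n$ and a string $\omega$ of length at most $n^2$, $E$ either fails or returns a string of length $R$. We require the following.
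\begin{itemize}
\item[(1)] For every oracle $A$, if $E^A(x,\omega)=p$, then $D^A(p)=(x,\omega)$.
\item[(2)] If $|A|\le2^k$ and $x\in A$, then with probability at least $1-\delta$ a random \emph{tape} $\Omega\in\zo^{n^2}$ has a prefix $\omega$ on which $E^A(x,\omega)$ does not fail.
\end{itemize}
The \emph{time} of the code bounds the running times of $E$ and $D$ for all inputs and oracles.
\end{definition}

For example, the \emph{rank code} accepts only the empty $\omega$ and returns the rank of $x$ in $A$. It fails if $x\notin A$ or if the rank does not fit in $k$ bits. It has length $k$, failure probability $0$, and time $2^n\poly(n)$.

\begin{theorem}\label{t:rev}
There are constants $c,C$ such that, uniformly for all $n\ge2$ and $0\le k\le n$, there is a reversible $(n,k)$-code of length $k+c\lgn$, failure probability $1/2$, and time $2^{d+d^{2/3}}n^C$.
\end{theorem}

Theorem~\ref{t:main} follows at once. The algorithm $\enc$ draws tapes until $E$ succeeds on a prefix of one of them, and $\dec$ returns the first component of $D$.

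The next lemma allows us to use short hints and to be content with a small success probability.

\begin{lemma}\label{l:amp}
Let $E_0,D_0$ be deterministic oracle algorithms that take an additional \emph{hint} $\alpha$ of $b$ bits, where $E_0$ outputs $R$ bits. Suppose that whenever $|A|\le2^k$ and $x\in A$, at least a fraction $\beta$ of the tapes have a prefix $\omega$ such that
\begin{equation}\label{e:check}
D_0^A\big(E_0^A(x,\omega,\alpha),\alpha\big)=(x,\omega)
\end{equation}
for some $\alpha$. Then for every $0<\delta<1$ there is a reversible $(n,k)$-code with failure probability $\delta$ and length $R+b+O(\log(n/(\beta\delta)))$. Its time exceeds that of $E_0,D_0$ by a factor $2^b\poly(n/(\beta\delta))$.
\end{lemma}

\begin{proof}
Take a list $\Sigma$ of $n^2$-bit strings with bias $\lambda$, where $\lambda^2=\beta\delta/4$. On input $(x,\omega)$, try all $\alpha$ and all $\zeta\in\Sigma$, and test (\ref{e:check}) with the first $|\omega|$ bits of $\zeta$ added to $\omega$. At the first success, return the output of $E_0$, the hint, and the index of $\zeta$. The decoder runs $D_0$ and removes $\zeta$. By (\ref{e:hit}), for all but a fraction $\delta$ of the tapes $\Omega$, some $\Omega+\zeta$ is one of the tapes in the hypothesis.
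\end{proof}

\noindent{\em Proof of Theorem~\ref{t:rev}.}
We use induction on $n$. We choose first $c$, then a threshold $n_0$, and last $C$. The notations $O(\cdot)$ and $\poly(\cdot)$ hide absolute constants, while $O_c(\cdot)$ hides constants that depend on $c$ but not on $C$. For $n<n_0$ the rank code suffices, if $C$ is large. Let $n\ge n_0$.

Take $a$ and $t=2^a$ from Lemma~\ref{l:ecc} and a prime $q\in[\sqrt n,2\sqrt n]$. Put
\[
e=2aq,\qquad \ell=ea+aq,\qquad \ell'=ea+e=\ell+aq .
\]
Both $\ell$ and $\ell'$ lie between $\sqrt n$ and $O(\sqrt n\log^2n)$, and so are at most $n^{0.6}$.

\subsubsection*{Finding a majority value reversibly}

The first use of the induction hypothesis is the following.

\begin{claim}\label{c:walk}
There is an integer $g=O_c(\log n)$ such that for $L\in\{\ell,\ell'\}$ there is a deterministic procedure, the \emph{walk}, with the following properties. It has oracle access to a predicate $P:\zo^L\to\zo$. It starts from any $\rho_0\in\zo^L$, consumes a prefix $\omega$ of a tape, with $|\omega|\le3L^3$, and returns a state $\rho\in\zo^L$ and a count $N\le2L$.
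\begin{itemize}
\item[(W1)] From $\rho$, $N$, and the oracle $P$ one can compute $\rho_0$ and $\omega$.
\item[(W2)] The result is unchanged if the tape is cut off anywhere at or after the end of $\omega$.
\item[(W3)] If $P$ equals $b$ on all but a fraction $2^{-g}$ of its inputs, then $P(\rho)=b$ with probability at least $1-1/(2t)$ over a random tape of length at least $3L^3$.
\end{itemize}
The walk and its reversal in (W1) take $n^{0.6C+O_c(1)}$ steps.
\end{claim}

\noindent{\em Proof of Claim~\ref{c:walk}.}
By induction and Lemma~\ref{l:amp}, there is a reversible $(L,L-g)$-code $(E,D)$ with failure probability $\delta=1/(8tn)$ and length $L-g+O_c(\log n)$, where the last term does not depend on $g$. Choose $g=O_c(\log n)$ so that this length is at most $L-2$, and pad it to exactly $L-2$. The time of the code is at most $4^gL^C\poly(n)$.

A step from a state $\rho$ goes as follows. Let $b'=P(\rho)$. Find the shortest prefix $\omega'$ of the remaining tape, of length at most $L^2$, on which $E(\rho,\omega')$ with oracle $P^{-1}(b')$ returns a string $p$. Consume $\omega'$ and one more bit $b''$, and move to the state $b'pb''$. The walk stops when no step is possible, or after $2L$ steps. The count $N$ is the number of steps made.

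A step is undone by reading $b'$ and $b''$ and applying $D$ with oracle $P^{-1}(b')$ to $p$. This gives (W1). A completed step depends only on the bits it consumes, and an impossible step remains impossible on a shorter tape. This gives (W2).

For (W3), note that after each completed step the remaining tape is uniform. If the current state has value $1-b$, it lies in a set of size at most $2^{L-g}$, so the next step is possible with probability at least $1-\delta$. Thus the walk stops early at such a state with probability at most $2L\delta$. A walk of $2L$ steps consumes at least $2L$ bits, and by (W1) its final state determines them. Such a walk therefore has probability at most $2^L\cdot2^{-2L}$. Finally, $2L\delta+2^{-L}\le1/(2t)$.~\qed

\subsubsection*{Splitting the string}

Fix a list $\Sigma_1$ of $\ell$-bit strings with bias $\lambda$, where $\lambda^2=2^{-g}/(16n)$. Write $|\Sigma_1|=2^h$, so that $\log(16n)\le h=O_c(\log n)$. Put
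\[
\kappa=\ell+h+c_1\lgn,\qquad m=k-\ell-h+3 .
\]
For $n\ge n_0$ we have $\kappa\le n^{0.6}/2$. Moreover,
\begin{equation}\label{e:budget}
m+\kappa=k+c_1\lgn+3 .
\end{equation}
If $k\le\kappa$, then $k\le d^{2/3}$ and the rank code is fast enough. If $d\le c_1\lgn+3$, then $x$ can serve as its own description. In the remaining case $m\ge1$ and $\kappa\le n-m\le\kappa+d$.

We now construct algorithms $E_0,D_0$ for Lemma~\ref{l:amp}. Fix $A$ with $|A|\le2^k$, and fix $x\in A$. Let $B_s$ be the set of $s$-bit strings that complete the first $n-s$ bits of $x$ to an element of $A$. Let $s$ be the least integer at most $n-m$ with $|B_s|\ge2^\kappa$. If there is none, we call $x$ \emph{light} and put $s=n-m$. In both cases $s\ge\kappa$. Write $x=yw$ with $|w|=s$.

Let $B$ consist of the strings in $B_s$ that begin with the same bit as $w$. Then $|B|=|B_{s-1}|<2^\kappa$. We encode $w\in B$ by a reversible $(s,\kappa)$-code, chosen as follows.
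\begin{itemize}
\item If $\kappa\le d^{2/3}$, use the rank code. Its time is $2^s\poly(n)\le2^{d+d^{2/3}}\poly(n)$.
\item Otherwise $s\le\kappa+\kappa^{3/2}\le n^{0.9}$, and we use the induction hypothesis. Since $s-\kappa\le d$, the time is at most $2^{d+d^{2/3}}n^{0.9C}$.
\end{itemize}
With probability at least $1/2$ this succeeds on some prefix of the tape. Let $\omega_1$ be the shortest such prefix, and let $p_1$ be the output, padded so that
\[
|p_1|=\kappa+c\lceil0.9\log n\rceil .
\]
Conditioned on $\omega_1$, the rest of the tape is uniform. The hint includes $s$ and the first bit of $w$. A decoder that knows $y$ can then test membership in $B$, so \emph{it recovers $x$ and $\omega_1$ as soon as it has $y$ and $p_1$}.

If $x$ is light, then $|y|=m$, and we output $y$ and $p_1$. From now on $x$ is not light. Our goal is to encode $y$, $p_1$, and all further consumed coins in $m+|p_1|+O(\log n)$ bits.

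Lemma~\ref{l:disp} with $\nu=\ell+h$ gives a map $\varphi$ such that $\varphi(B_s)$ has density at least $7/8$. Its name goes into the hint. For $u\in\zo^\ell$, let $H_u$ be the set of all $y'\in\zo^{n-s}$ such that
\[
\{\varphi(w') : y'w'\in A\}
\]
contains at least half of the $2^h$ extensions of $u$. Each pair $(u,y')$ with $y'\in H_u$ accounts for at least $2^{h-1}$ elements of $A$, and different pairs account for different elements. Together with the choice of $\varphi$, this gives
\begin{equation}\label{e:H}
\ex_u|H_u|\le2^{k-\ell-h+1}=2^m/4,\qquad \prob_u[y\in H_u]\ge3/4 .
\end{equation}
Membership in $H_u$ is decidable in time $2^{s-\ell}\poly(n)$, by listing $2^h$ preimages.

\subsubsection*{The hybrid argument}

We define sets $S_1,\dots,S_m$, each consisting of $a$ of the $\ell$ positions of $u$. The sets $S_i$ with $i\le e$ are disjoint blocks within the first $ea$ positions. We view the last $aq$ positions as a \emph{grid} $\{0,\dots,a-1\}\times\mathbb{Z}_q$. The sets $S_i$ with $i>e$ are the graphs in this grid of distinct affine functions modulo $q$, which we call lines. There are $q^2\ge m$ lines. Two of them share at most one point, and each meets fewer than $aq$ others.

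Write $y=vy_1\cdots y_m$, where the $y_i$ are bits and $|v|=n-s-m$. Define $\Gamma_u(y)\in\zo^m$ by
\[
\Gamma_u(y)_i=y_i+\ecc(vy_1\cdots y_{i-1})\big[\,u|_{S_i}\big],
\]
where messages are padded with zeros to length $n$. We use the same formula for every string of length $n-s$. It is triangular: for each $j\ge0$, the string $y$ can be computed from $vy_1\cdots y_j$, the bits $\Gamma_u(y)_{>j}$, and the restrictions $u|_{S_i}$ for $i>j$.

Let $T(u,z)=1$ if $z\in\Gamma_u(H_u)$, and $T(u,z)=0$ otherwise. To evaluate $T$, try every $v$, invert $\Gamma_u$, and test membership in $H_u$. This needs no knowledge of $x$ beyond the hint, and takes time
\begin{equation}\label{e:Ttime}
2^{n-s-m}\cdot2^{s-\ell}\poly(n)=2^dn^{O_c(1)} .
\end{equation}

Let $\mu_j$ be the probability that $T(u,z)=1$ when $u$ and $z_{\le j}$ are uniform and $z_{>j}=\Gamma_u(y)_{>j}$. By (\ref{e:H}), $\mu_0\ge3/4$ and $\mu_m\le1/4$. Fix $j$ with $\mu_{j-1}-\mu_j\ge1/(2n)$. For $r\in\zo^{j-1}$ and $\sigma\in\zo^a$, put
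\begin{align*}
\Delta(u,r)&=T\big(u,\ r\,0\,\Gamma_u(y)_{>j}\big)-T\big(u,\ r\,1\,\Gamma_u(y)_{>j}\big),\\
\chi(\sigma)&=(-1)^{y_j+\ecc(vy_1\cdots y_{j-1})[\sigma]} .
\end{align*}
Then
\begin{equation}\label{e:corr}
\ex_{u,r}\big[\chi(u|_{S_j})\,\Delta(u,r)\big]=2(\mu_{j-1}-\mu_j)\ge1/n .
\end{equation}

Call a table $F:\zo^a\to[-1,1]$ \emph{useful} if $\ex_\sigma[\chi(\sigma)F(\sigma)]\ge1/(4n)$. By Lemma~\ref{l:ecc}, a useful table yields a list of polynomial size that contains $vy_1\cdots y_{j-1}$. The hint includes $j$, $y_j$, and the position in this list. There are two cases.

\subsubsection*{Case 1: $j\le e$}

Here $S_j$ is disjoint from all the other sets. Let $u^\sigma$ be $u$ with $u|_{S_j}$ replaced by $\sigma$. Then $\Gamma_{u^\sigma}(y)_{>j}=\Gamma_u(y)_{>j}$. So the table $F_{u,r}(\sigma)=\Delta(u^\sigma,r)$ can be computed from $u$, $r$, and $\Gamma_u(y)_{>j}$. We shall store part of $p_1$ in the choice of $u$.

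The encoder reads $r$ from the tape. Call $u$ \emph{good} if $F_{u,r}$ is useful. By (\ref{e:corr}) and two applications of averaging, with probability at least $1/(2n)$ the string $r$ is such that at least a fraction $1/(4n)$ of all $u$ are good. Suppose that this happens. Let $P(\rho)=1$ if $\rho+\zeta$ is good for at least $2^h/(8n)$ entries $\zeta$ of $\Sigma_1$, and $P(\rho)=0$ otherwise. By (\ref{e:hit}), $P$ equals $1$ on all but a fraction $2^{-g}$ of $\zo^\ell$.

Cut $p_1$ into three pieces: a string $\rho_0$ of $\ell$ bits, an integer $I$ of $h-\lceil\log(8n)\rceil$ bits, and a remainder $p_2$. Run the walk for $P$ from $\rho_0$ on the rest of the tape. It consumes a string $\omega_2$ and returns $(\rho,N)$, and $P(\rho)=1$ with probability at least $1/2$. In that event, number from $0$ the entries $\zeta$ of $\Sigma_1$ for which $\rho+\zeta$ is good. Take the entry $\zeta$ with number $I$, and put $u=\rho+\zeta$. The encoder outputs
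\[
u,\quad r,\quad \Gamma_u(y)_{>j},\quad \text{the index of $\zeta$ in $\Sigma_1$},\quad p_2 ,
\]
and $N$ goes into the hint. The length of the output is
\[
\ell+(m-1)+h+|p_2|=m-1+|p_1|+\lceil\log(8n)\rceil .
\]

The decoder computes the useful table $F_{u,r}$ and recovers $y$. Knowing $y$ and $r$, it can decide which seeds are good, and so it can evaluate $P$. It computes $\rho=u+\zeta$ and the number $I$. By (W1) it obtains $\rho_0$ and $\omega_2$. It now has $p_1$, and hence $x$ and the whole consumed prefix $\omega_1r\omega_2$.

\subsubsection*{Case 2: $j>e$}

Here $\Gamma_u(y)_{>j}$ depends on $u$ only through the grid. Regroup the bits of $(u,r)$ into three parts:
\begin{itemize}
\item $\rho$, made of the first $ea$ bits of $u$ and the first $e$ bits of $r$, so that $|\rho|=\ell'$;
\item $\sigma=u|_{S_j}$;
\item $\xi$, made of the other $aq-a$ grid bits and the other $j-1-e$ bits of $r$.
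\end{itemize}
The encoder reads $\xi$ from the tape. With $\xi$ fixed, write $\Delta_\sigma(\rho)$ for $\Delta(u,r)$. Also write $z_\sigma$ for $\Gamma_u(y)_{>j}$, which does not depend on $\rho$. By (\ref{e:corr}), with probability at least $1/(2n)$ over $\xi$, the table $F(\sigma)=\ex_\rho\Delta_\sigma(\rho)$ satisfies $\ex_\sigma[\chi F]\ge1/(2n)$. Suppose that this happens.

Fewer than $aq$ bits of $z_\sigma$ correspond to lines that meet $S_j$. Each of them depends on a single, known bit of $\sigma$, and the other bits of $z_\sigma$ are constant. Let $Z\in\zo^{aq}$ record, for each of these bits, whether it changes when the corresponding bit of $\sigma$ is flipped. Then $Z$ and any one pair $(\sigma,z_\sigma)$ determine all the strings $z_{\sigma'}$.

We next turn the estimation of $F$ into a family of majority questions. Let $K=16n$, and choose $\theta$ uniformly from $\{-1+2i/K : 1\le i\le K\}$. Call $\sigma$ \emph{clear} if $|F(\sigma)-\theta|\ge1/K$. For each $\sigma$, the expectation of $\sgn(F(\sigma)-\theta)$ is within $2/K$ of $F(\sigma)$, and $\sigma$ fails to be clear with probability at most $1/K$. So there is a value of $\theta$ with
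\[
\ex_\sigma\big[\chi(\sigma)\,\sgn(F(\sigma)-\theta)\big]-2\,\prob_\sigma[\sigma\text{ is not clear}]\ \ge\ \frac1{2n}-\frac4K\ =\ \frac1{4n}.
\]
This value goes into the hint. Every $\pm1$-valued table that agrees with $\sgn(F-\theta)$ at all clear $\sigma$ is then useful.

Take a list $\Sigma_2$ of $\ell'$-bit strings with bias $\lambda$, where $\lambda^2=2^{-g}/K^2$. Define
\[
P_\sigma(\rho)=1\quad\text{iff}\quad \ex_{\zeta\in\Sigma_2}\Delta_\sigma(\rho+\zeta)\ge\theta .
\]
This predicate can be evaluated from $\xi$, $\sigma$, $z_\sigma$, and the hint. If $\sigma$ is clear, then by (\ref{e:sample}) we have $2P_\sigma(\rho)-1=\sgn(F(\sigma)-\theta)$ for all but a fraction $2^{-g}$ of the strings $\rho$.

Let $\rho_0$ consist of the first $\ell$ bits of $p_1$ followed by $Z$. Its length is $\ell+aq=\ell'$. Let $p_2$ be the rest of $p_1$. For each of the $t$ values of $\sigma$, the encoder runs the walk for $P_\sigma$ from $\rho_0$, \emph{always starting at the same position of the tape}, just after $\xi$. Say that this walk consumes $\omega_\sigma$ and returns $(\rho_\sigma,N_\sigma)$. By (W3) and the union bound, with probability at least $1/2$ the table
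\[
G(\sigma)=2P_\sigma(\rho_\sigma)-1
\]
agrees with $\sgn(F-\theta)$ at all clear $\sigma$, and so is useful.

Let $\sigma^*$ maximize $|\omega_\sigma|$. The encoder outputs
\[
\rho_{\sigma^*},\quad \sigma^*,\quad \xi,\quad z_{\sigma^*},\quad p_2 ,
\]
and $N_{\sigma^*}$ goes into the hint. The first three items have $\ell+j-1$ bits together, so the length of the output is
\[
(\ell+j-1)+(m-j)+(|p_1|-\ell)=m-1+|p_1| .
\]

The decoder can evaluate $P_{\sigma^*}$. It reverses that walk and obtains $\rho_0$ and $\omega_{\sigma^*}$. This gives it $p_1$ and $Z$, and from $Z$ it gets every $z_\sigma$. It can now evaluate every $P_\sigma$. Each $\omega_\sigma$ is a prefix of $\omega_{\sigma^*}$. Hence, by (W2), running the $t$ walks from $\rho_0$ on the finite tape $\omega_{\sigma^*}$ reproduces all the states $\rho_\sigma$. The decoder computes $G$ and recovers $vy_1\cdots y_j$. It obtains the rest of $y$ from $z_{\sigma^*}$ and the grid bits, which are given by $\sigma^*$ and $\xi$. Finally it recovers $x$ and the consumed prefix $\omega_1\xi\omega_{\sigma^*}$.

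\subsubsection*{Closing the induction}

In every case the construction succeeds with probability at least $\frac12\cdot\frac1{2n}\cdot\frac12=\frac1{8n}$. It needs at most $n^{1.8}+2n+3n^{1.8}\le n^2$ bits of tape. By (W2), the encoder gives the same output when it receives only the consumed prefix.

Besides an indication of the case, the hint contains $s$, the first bit of $w$, the name of $\varphi$, $j$, $y_j$, a list position, $\theta$, and one step count. These take $O(\log n)$ bits, with a constant independent of $c$. Apply Lemma~\ref{l:amp} with $\beta=1/(8n)$ and $\delta=1/2$. By (\ref{e:budget}), the resulting code has length at most
\[
m+|p_1|+O(\log n)\ \le\ k+c\lceil0.9\log n\rceil+c_0\log n
\]
for an absolute constant $c_0$. This is at most $k+c\lgn$ if $c\ge20c_0$ and $\log n\ge20$. We pad to that exact length.

Encoding or decoding $w$ takes time $2^{d+d^{2/3}}n^{0.9C}\poly(n)$. The rest of the work consists of polynomially many walks and reversals, each of $n^{0.6C+O_c(1)}$ steps, and of $n^{O_c(1)}$ further steps and evaluations of $T$. A query to $P$ or $P_\sigma$ costs $n^{O_c(1)}$ evaluations of $T$. These bounds hold for every oracle and every hint, since malformed inputs can be rejected. By (\ref{e:Ttime}), the total time, including the factor from Lemma~\ref{l:amp}, is
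\[
2^{d+d^{2/3}}\,n^{0.9C+O_c(1)} .
\]
This is at most $2^{d+d^{2/3}}n^C$ when $C$ is large enough in terms of $c$.~\qed

\section{Lower bounds for oracle algorithms}\label{s:lower}

Theorem~\ref{t:main} takes time exponential in $n-k$, and its compressor is probabilistic. Both features are forced by the oracle model. The first bound below is well known (see~\cite{GS91,BLvM05}), and we include its short proof for comparison.

\begin{proposition}
Let $\dec$ be a deterministic oracle algorithm that makes at most $Q$ queries on descriptions of length $M<n$. Suppose that for every $A\subseteq\zo^n$ with $|A|\le2^k$, the range of $\dec^A$ contains $A$.
\begin{itemize}
\item[(1)] Then $Q\ge2^{n-M}-1$.
\item[(2)] Suppose also that $\enc$ makes at most $Q$ queries, tosses at most $R$ coins, and, for all such $A$ and all $x\in A$, finds a description of $x$ with positive probability. Then $R\ge k-\log Q-1$.
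\end{itemize}
\end{proposition}

\begin{proof}
(1) Run $\dec$ on all descriptions with the empty oracle. At most $2^M(Q+1)$ strings are queried or printed. If some $x\in\zo^n$ is not among them, then $x$ has no description for $A=\{x\}$.

(2) With the oracle $\zo^n$, some $x$ is outside the range of $\dec$. Still with this oracle, run $\enc(x)$ on all $2^R$ coin sequences, and run $\dec$ on the results. Let $A$ consist of $x$ and all the $n$-bit strings queried. With oracle $A$ all these computations are unchanged, so none of them returns $x$. Hence $2^k<|A|\le2^{R+1}Q+1$, and so $2^k\le2^{R+1}Q$.
\end{proof}

For $M=k+O(\log n)$, part (1) shows that the time in Theorem~\ref{t:main} is optimal up to the factor $2^{d^{2/3}}\poly(n)$. We do not know whether the factor $2^{d^{2/3}}$ can be removed for all $d$. Part (2) shows that, in the Goldberg--Sipser range, a polynomial-time oracle compressor must be prepared to toss $n-O(\log n)$ coins, even to save one bit.

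\section{Consequences for time-bounded Kolmogorov complexity}\label{s:eff}

For a set in P the oracle can be replaced by an algorithm. We obtain an unconditional counterpart of the compression theorem in~\cite[Section~5]{VZ13}.

\begin{corollary}
Let $A\in{\rm P}$, and let $k(n)$ be an integer function computable in polynomial time from $1^n$, with $\log|\an|\le k(n)\le n$ and $k(n)=n-O(\log n)$. Then all strings in $\an$ can be compressed to length $k(n)+c\lgn$ in zero-error expected polynomial time, and decompressed in deterministic polynomial time. Here $c$ is the absolute constant of Theorem~\ref{t:main}.
\end{corollary}

Kolmogorov complexity concerns only the decompressor, so the remaining statements involve no randomness.

\begin{corollary}
There is a constant $c'$ such that the following hold for every positive integer $b$.
\begin{itemize}
\item[(1)] There is a polynomial $p$ such that for every set $A$, every $n\ge2$ with $|\an|\ge2^n/n^b$, and every $x\in\an$, both $C^{p,A}(x)$ and $\cd^{p,A}(x)$ are at most $\log|\an|+c'\log n$.
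\item[(2)] If $A\in{\rm P}$ and $|\an|\le2^n/n^b$ for all large $n$, then there is a polynomial $p$ such that, for all large $n$ and all $x\in\an$,
\[
C^p(x)\le n-(b-c')\log n .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:main} with $k=\lceil\log|\an|\rceil$ for (1), and with $k=n-\lfloor b\log n\rfloor$ for (2). In both cases $d\le b\log n$. The program consists of $n$, $k$, a description of $x$, and the code of $\dec$. In (2) it also contains an algorithm for $A$, whose length is below $\log n$ for large $n$. A program that prints $x$ can distinguish $x$ by comparing it with the input.
\end{proof}

\noindent\textbf{Remark.} In classical Kolmogorov complexity, a string that fails an effective test of significance level $\epsilon$ can be shortened by about $\log(1/\epsilon)$ bits. Part (2) is the same statement for deterministic polynomial time and inverse-polynomial $\epsilon$, with logarithmic precision. Taking $b>c'$ answers the question in the introduction.

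\end{document}
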